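# When Is Power Sampling Scalable? A Phase Diagram and a Sharp Lookahead Law for Language Models with Fading Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling from the sequence-level power distribution $p^\alpha$ is a training-free alternative to reinforcement learning for language models. Ji et al. (2026) approximate it with a finite lookahead. Their error constants are exponential in the length $T$, and they leave open which assumptions on the model would make the task tractable. We answer this question for models in which a token $r$ positions back changes next-token log-probabilities by at most $Ar^{-\gamma}$, with $\gamma>1$. For $\gamma>2$, $O(T\log T)$ model queries suffice at every $\alpha$. For $\gamma\le3/2$, the optimal number of queries is $\exp(\Theta(T^{2-\gamma}))$ at every $\alpha>1$. For $3/2<\gamma<2$ there is a computational phase transition: mild sharpening costs $O(T\log T)$, while strong sharpening costs $\exp(\Theta(T^{2-\gamma}))$. The lower bounds hold for all algorithms. In the tractable cases, we also show that a lookahead of $H$ tokens has worst-case total variation error $\Theta(\min\{1,\sqrt T H^{1-\gamma}\})$, so the required horizon has order $T^{1/(2\gamma-2)}$.

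## 1 Introduction

Karan & Du (2025) showed that sampling whole responses with probability proportional to $p(x)^\alpha$ can recover much of the benefit of reinforcement learning without a verifier. Ji et al. (2026) made this faster. They write each conditional of $p^\alpha$ as a low-temperature distribution times a scaling factor, which they estimate from truncated rollouts.

It is not known when such methods can be both fast and faithful. The bias constants of Ji et al. are powers of $|\mathcal V|^{(\alpha-1)T}$, where $\mathcal V$ is the vocabulary. Their Appendix B.1 notes that the effect of the horizon cannot be quantified without assumptions on how the model depends on its prefix. Talwar et al. (2026) report that existing samplers are far from $p^\alpha$ at practical budgets. This could be a defect of those samplers or an obstacle to all samplers.

We show that the answer depends on how fast the model forgets. Our contributions are:

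1. We determine the query complexity of power sampling under power-law memory, up to a logarithm in the easy cases and up to a constant in the exponent in the hard cases. There are two critical decay exponents, $3/2$ and $2$. Between them, increasing $\alpha$ turns an easy problem into a hard one.
2. We find the exact order of the lookahead bias in the easy cases, and give a blockwise sampler that uses a horizon of this order.
3. We identify the obstruction. Global sharpening can create long-range order among tokens that are independent under both the base model and low-temperature decoding.

## 2 Power Distributions & Fading Memory

Fix a finite vocabulary $\mathcal V$ with $|\mathcal V|\ge2$ and suppress the prompt. A model of length $T$ is a family of next-token laws $p(\cdot\mid x_{<t})$, $t\le T$. Its power distribution is $\pi(x)\propto p(x)^\alpha$. Theorem 3.1 of Ji et al. gives

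$$\pi(x_t\mid x_{<t})\propto p(x_t\mid x_{<t})^\alpha\,\zeta_t(x_t),\qquad \zeta_t(x_t)=\sum_{x_{t+1:T}}p(x_{t+1:T}\mid x_{\le t})^\alpha .$$

The *horizon-$H$ sampler* $\pi^H$ follows the same rule with $T$ replaced by $\min\{t+H,T\}$ in $\zeta_t$. Low-temperature decoding is $\pi^0$.

**Fading memory.** For $A>0$ and $\gamma>1$, let $\mathcal M(A,\gamma)$ consist of all models, of any length, such that

$$p(a\mid x_{<t})\le e^{A(t-i)^{-\gamma}}\,p(a\mid x'_{<t})\quad\text{for all }a\in\mathcal V$$

whenever $x_{<t}$ and $x'_{<t}$ differ only at position $i$. The amplitude $A$ need not be small, and no architecture or stationarity is assumed. The class is closed under conditioning on a prefix and under stopping early.

**Cost.** A query submits any prefix and receives its next-token law. Let $Q(T)$ be the least worst-case expected number of queries with which an algorithm can sample within total variation (TV) distance $1/4$ of $\pi$, for every length-$T$ model in $\mathcal M(A,\gamma)$. Charging for every token of a query changes the cost by a factor of at most $T$. Unless stated otherwise, constants may depend on $\mathcal V,A,\gamma,\alpha$, but never on $T$ or the model.

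## 3 Approximating Power Distributions

**Theorem 3.1 (Phase diagram).** *Let $A>0$ and $\alpha>1$. Always $Q(T)=\Omega(T)$. Moreover:*

* *(a) If $\gamma>2$, then $Q(T)=O(T\log T)$.*
* *(b) If $3/2<\gamma<2$, there are $1<\alpha_1\le\alpha_2<\infty$ such that*
$$Q(T)=O(T\log T)\ \text{ for }\alpha<\alpha_1,\qquad Q(T)=e^{\Theta(T^{2-\gamma})}\ \text{ for }\alpha>\alpha_2.$$
*As $A\to0$, both $\alpha_1$ and $\alpha_2$ can be taken to be $\Theta(1/A)$.*
* *(c) If $1<\gamma\le3/2$, then $Q(T)=e^{\Theta(T^{2-\gamma})}$.*
* *(d) If $\gamma=2$, then $Q(T)=T^{O(1)}$, and $Q(T)=O(T\log T)$ for $\alpha$ near $1$.*

*Proof sketch.* Cut the sequence at some position. The text after the cut changes the log-weight of a token $r$ steps before the cut by $O(r^{1-\gamma})$. If these effects align, they total $T^{2-\gamma}$ when $\gamma<2$ and stay bounded when $\gamma>2$. If they fluctuate independently, their variance is of order $\sum_r r^{2-2\gamma}$, which is finite exactly when $\gamma>3/2$. For the upper bounds, an induction over lengths shows that near-independent fluctuations sustain themselves. For the lower bounds, we force long blocks of tokens to align and hide a secret in their signs. Appendices A and C give the proofs. ∎

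### 3.1 A Sampler with Constant Cost per Update

Fix a reference string $x^\circ$. The support of $p(\cdot\mid x_{<t})$ depends only on $t$, and we restrict position $t$ to that support. Put

$$\nu_t(a)\propto p(a\mid x^\circ_{<t})^\alpha,\qquad \phi_t(x)=\alpha\log\frac{p(x_t\mid x_{<t})}{p(x_t\mid x^\circ_{<t})}.$$

Then $\pi\propto\nu e^{\Phi}$, where $\nu=\bigotimes_t\nu_t$ and $\Phi=\sum_t\phi_t$. Let $\delta_if$ be the largest change in $f$ caused by changing coordinate $i$. For $i\le t$,

$$\delta_i\phi_t\le c_{t-i+1},\qquad c_r=Br^{-\gamma},\qquad B=\alpha A\max\Big\{2^\gamma,\frac{2\gamma}{\gamma-1}\Big\}.\tag{1}$$

In particular $\delta_i\Phi\le S:=\sum_{r\ge1}c_r<\infty$.

> **Algorithm 1: Thinned power sampling**
>
> 1. Query the prefixes of $x^\circ$ and draw $x\sim\nu$.
> 2. Repeat the following update.
>    - Choose $i$ uniformly. Form $x'$ by redrawing $x_i$ from $\nu_i$.
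>    - Draw $\mathrm{Poisson}(S)$ independent offsets $r$ with probabilities $c_r/S$.
>    - For each offset with $t=i+r-1\le T$, query $x_{<t}$ and $x'_{<t}$, and veto with probability $(\phi_t(x)-\phi_t(x'))_+/c_r$.
>    - If there is no veto, set $x\leftarrow x'$.
> 3. Return $x$.

An update uses at most $2S$ queries in expectation. The acceptance rule is the factorised Metropolis rule with Poisson thinning (Michel et al., 2014; Cornish et al., 2019). What has to be proved is how many updates are needed.

A law $\mu$ on a product space is *$K$-tensorising* if
$$\operatorname{Ent}_\mu f\le K\sum_i\mathbb E_\mu\operatorname{Ent}_if\quad\text{for all }f\ge0.$$
Here $\operatorname{Ent}f=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$, and $\operatorname{Ent}_I$ is the same quantity conditional on the coordinates outside $I$.

A *window measure* is the conditional law of $\pi$ on an interval, given all other tokens, for some model in $\mathcal M(A,\gamma)$. Call $(A,\gamma,\alpha)$ *regular* if $\gamma>3/2$ and all window measures are $K$-tensorising for a single finite $K$.

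**Lemma 3.2.** *The parameters are regular if $\gamma>2$. If $\gamma>3/2$, they are regular when $\alpha$ is sufficiently close to $1$, for any fixed $A$. They are also regular when $\alpha A$ is below a positive constant depending only on $\gamma$.*

**Lemma 3.3.** *For regular parameters, Algorithm 1 is within TV distance $\varepsilon$ of $\pi$ after $O(T\log(T/\varepsilon))$ updates. Without regularity, distance $1/4$ is reached after $e^{O(T^{2-\gamma})}$ updates if $\gamma<2$, and after $T^{O(1)}$ updates if $\gamma=2$.*

These two lemmas give every upper bound in Theorem 3.1. They are proved in Appendix A.

### 3.2 Lookahead Bias Analysis

**Theorem 3.4 (Lookahead law).** *For regular parameters and $1\le H\le T/10$,*

$$\sup_{p\in\mathcal M(A,\gamma)}\mathrm{TV}(\pi^H,\pi)=\Theta\big(\min\{1,\sqrt T\,H^{1-\gamma}\}\big).$$

*The upper bound holds for all $H\ge1$, and for any fixed schedule of horizons $H_t\ge H$. The lower bound holds for all $\gamma>1$ and $\alpha>1$.*

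For small fixed $\varepsilon$, a horizon of order $(T/\varepsilon^2)^{1/(2\gamma-2)}$ is therefore necessary and sufficient for error $\varepsilon$. The theorem concerns the truncation alone, with $\zeta_t$ summed exactly. Algorithm 1 realises the same accuracy without estimating $\zeta_t$ at all.

**Corollary 3.5 (Batched sampler).** *For regular parameters, one can sample within TV distance $\varepsilon$ of $\pi$ by committing blocks of $H=O((T/\varepsilon^2)^{1/(2\gamma-2)})$ tokens from left to right. The sampler makes $O(T\log(T/\varepsilon))$ expected queries, each extending the committed prefix by fewer than $2H$ tokens.*

If the committed prefix is cached, the number of tokens evaluated is thus subquadratic in $T$. Both results are proved in Appendix B.

## 4 Hardness Results

### 4.1 Building Intuition: Confidence as Energy

Let odd positions hold independent fair *spins* $\sigma_t\in\{\pm1\}$. Let even positions hold *filler* tokens that influence nothing, but whose entropy depends on the earlier spins. Low-temperature decoding leaves the spins independent. The power distribution favours spin patterns that make later fillers predictable, and this preference can be programmed.

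**Lemma 4.1.** *For every $\alpha>1$ there is $b>0$ with the following property. If $g_t(\sigma_{\le t})$, $t\le n$, satisfy $\delta_ig_t\le b(t-i+1)^{-\gamma}$, then some length-$2n$ model in $\mathcal M(A,\gamma)$ has spin marginal $\pi(\sigma)\propto\exp\sum_tg_t$. For $\alpha\ge2$, one can take $b\ge c_\gamma\,\alpha\min\{A,1\}$.*

### 4.2 From Long-Range Order to Hardness

A *$b'$-hierarchical energy* on $2^k$ spins is a sum $\sum_IF_I(\sigma_I)$ over dyadic intervals, with $\delta_iF_I\le b'|I|^{1-\gamma}$. Its Gibbs law is proportional to $\exp\sum_IF_I$. Write $M=\sum_i\sigma_i$.

**Lemma 4.2.** *Let $1<\gamma<2$ and $b'>0$. Suppose that $\gamma\le3/2$, or that $b'>C^*_\gamma:=2\log2/(2^{2-\gamma}-1)$. Then there is $m_*>0$ such that, for all large $k$, some even $b'$-hierarchical energy on $2^k$ spins has $\mathbb E|M|\ge m_*2^k$.*

An aligned block acts as a single spin. Each token receives a field of order $T^{1-\gamma}$ from the distant future, so a block of length $T^{\gamma-1}$ receives a field of order one. There are $T^{2-\gamma}$ such blocks, enough to encode a secret of that many bits. Appendix C turns this into the lower bounds. The obstruction also survives access to the model's description.

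**Corollary 4.3.** *Fix rational parameters in case (c), or in case (b) with $\alpha>\alpha_2$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm samples within TV distance $1/4$ of $\pi$, even given an efficient program for the next-token probabilities.*

## 5 Related Works

**Power sampling.** Besides the methods above, Azizi et al. (2026) use sequential Monte Carlo, and Zhou et al. (2026) resample at decision points. Huang et al. (2025) study the statistical and computational limits of sharpening. Ho & Maillard (2022) and Lee & Wu (2024) analyse lookahead samplers for Gibbs measures on random trees with independent increments. To our knowledge, neither the complexity as a function of memory decay nor the lookahead law was known.

**One-dimensional statistical mechanics.** The absence of phase transitions for $\gamma>2$ is classical (Ruelle, 1968), so case (a) is the expected one. Lemma 4.2 adapts the hierarchical construction of Dyson (1969). Using coexisting phases as bits in a hardness proof follows Sly (2010).

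The exponent $3/2$ is known from the square-summability condition for $g$-measures (Johansson & Öberg, 2003). It also appears for eigenfunctions of transfer operators, which are stationary analogues of $\zeta_t$ (Cioletti et al., 2017; Johansson et al., 2023; van Enter et al., 2024). The linear example in Appendix B.2 is the product-type potential of Cioletti et al.

Van Enter et al. control the interaction across a cut by Gaussian concentration, as we do. They obtain concentration from Dobrushin's condition. Chazottes et al. (2020) obtain it for autoregressive chains with small total influence or summable variations. None of these conditions is implied by our assumptions for general $A$ and $\gamma<2$, so we derive concentration within the induction. The bisection step follows Cesi (2001) and Caputo & Parisi (2021).

## 6 Conclusions and Future Work

Under fading memory, faithful power sampling needs only logarithmically many queries per token when memory decays quickly, or decays moderately and sharpening is mild. With slow decay, or moderate decay and strong sharpening, no polynomial-query sampler exists. We have not proved that $\alpha_1=\alpha_2$, and we have not found the polynomial exponent at $\gamma=2$. It would also be useful to replace the uniform influence bound by one that holds only on typical prefixes.

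## Impact Statement

This work is theoretical. We have not tested the memory assumption on trained models, and exact retrieval from distant context violates it. The lower bounds are worst-case and do not show that any particular deployed model is hard to sharpen.

---

## A Theoretical Results

### A.1 Standard Tools

**Concentration.** Let $\operatorname{sg}_\mu(f)$ be the least $s$ such that $\log\mathbb E_\mu e^{\lambda(f-\mathbb Ef)}\le\lambda^2s^2/2$ for all real $\lambda$. We use the following facts (Boucheron et al., 2013).

- The map $\operatorname{sg}$ is a seminorm, and $\sqrt{\operatorname{Var}f}\le\operatorname{sg}(f)\le\frac12\operatorname{osc}f$, where $\operatorname{osc}f=\max f-\min f$.
- A tail bound $\mathbb P(|f-c|>u)\le C_1e^{-u^2/s^2}$ for all $u$ implies $\operatorname{sg}(f)\le C_2s$, with $C_2$ depending only on $C_1$.

Call $\mu$ *$\kappa$-concentrated* if $\operatorname{sg}_\mu(f)\le\kappa\|\delta f\|_2$ for every $f$. A $K$-tensorising law is $\frac12\sqrt K$-concentrated, by the bound $\operatorname{Ent}_ie^f\le\frac18(\delta_if)^2\,\mathbb E_ie^f$ and Herbst's argument.

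Product laws are $1$-tensorising. Tilting a law by $e^f$ multiplies $K$ by at most $e^{\operatorname{osc}f}$. This is the Holley–Stroock argument, using $\operatorname{Ent}F=\inf_{c>0}\mathbb E[F\log(F/c)-F+c]$.

**Rényi divergences.** Let $D_q(P\|Q)=\frac1{q-1}\log\sum P^qQ^{1-q}$. Call $P$ and $Q$ *$\rho$-close* if $D_q\le q\rho$ in both directions for all $q>1$. This notion is from Bun & Steinke (2016), and it is preserved by taking marginals.

- **(R1)** If the conditional laws of block $j$, given any common history, are $\rho_j$-close, then the joint laws are $\sum_j\rho_j$-close. This follows by summing out one block at a time.
- **(R2)** If $Q\propto Pe^f$ and $\operatorname{sg}_P(f),\operatorname{sg}_Q(f)\le s$, then $P$ and $Q$ are $s^2/2$-close. Indeed, for $Z=\log(Q/P)$, the identity $\mathbb E_Qe^{-Z}=1$ gives $\mathbb E_QZ\le s^2/2$. Also $D_q(Q\|P)\le\mathbb E_QZ+(q-1)s^2/2$. The other direction is symmetric.
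- **(R3)** Laws that are $\rho$-close have $\mathrm{TV}\le\min\{\sqrt{\rho/2},\,1-\frac12e^{-\rho}\}$, by the Pinsker and Bretagnolle–Huber inequalities.
- **(R4)** For $q\ge2$, $D_q(P\|R)\le2D_{2q}(P\|Q)+D_{2q}(Q\|R)$, by Cauchy–Schwarz and monotonicity in the order.

**Iteration.** Suppose a positive nondecreasing sequence satisfies

$$u(n)\le\max\{u(n-1),\,(1+n^{-\omega})u(\lfloor3n/4\rfloor)\}\qquad(n_1<n\le N).\tag{2}$$

Unrolling gives $u(N)\le u(n_1)\exp\sum_{j\ge0}(n_1(4/3)^j)^{-\omega}$. This is at most $2u(n_1)$ once $n_1$ is large in terms of $\omega$.

### A.2 Forgetting and Bisection

Let $\theta\in(0,1]$. A positive law $\mu$ on a product of $n$ finite alphabets is *$(D,\theta)$-forgetful* if the following holds for every $g\ge0$. Given two prefixes of equal length that agree in their last $g$ coordinates, the two conditional laws of all remaining coordinates are $D(g+1)^{-\theta}$-close. It is *backward forgetful* if this holds with the order of coordinates reversed.

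**Lemma A.1.** *Let $\mu$ be $(D,\theta)$-forgetful, let $m\ge m_0(D,\theta)$, and put $q=m^{\theta/36}$. Let $P_x$ be the law of $X_{>t+m}$ given $X_{\le t}=x$, and let $\bar P$ be any mixture of these laws. Then*
$$\|P_x/\bar P-1\|_{L^q(\bar P)}\le1/q .$$

*Proof.* By convexity, it suffices to treat $\bar P=P_{x'}$. Put $w=q^4=m^{\theta/9}$, $k=\lceil w^3\rceil$ and $g=\lfloor m/k\rfloor$. Split the coordinates after $t$ into blocks $Z_1,\dots,Z_k$ of length $g$ and a remainder $Z_{k+1}$, which contains $X_{>t+m}$.

Define a Markov chain as follows. Draw $Z_1$ from its law given $x$. Draw $Z_{j+1}$ from its conditional law given $Z_j$, with all coordinates before $Z_j$ set to a fixed reference string. Let $\tilde P_x$ be the resulting law of $X_{>t+m}$. By (R1), $P_x$ and $\tilde P_x$ are $\rho$-close, where
$$\rho=kDg^{-\theta}\le2Dk^2m^{-\theta}=O(Dw^{-3}).$$

The initial laws for $x$ and $x'$ are $D$-close, and so are any two rows of each transition kernel. By (R3), the two chains can be coupled so that their values of $Z_k$ differ with probability at most $\tau=(1-\frac12e^{-D})^k$. Joint convexity of $\sum P^{4w}Q^{1-4w}$, applied to the last transition, gives
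$$\exp\big((4w-1)D_{4w}(\tilde P_x\|\tilde P_{x'})\big)\le1+\tau e^{16w^2D}.$$
Applying (R4) twice,
$$(w-1)D_w(P_x\|P_{x'})\le8w^2\rho+\tau e^{16w^2D}.$$
The right side tends to zero as $m\to\infty$. The same bound holds with $x$ and $x'$ exchanged.

Put $h=P_x/P_{x'}$. For large $m$, both $h^w$ and $h^{1-w}$ have $P_{x'}$-expectation at most $2$. Hence $\mathbb Ee^{(w-1)|\log h|}\le4$. Now $|h-1|\le q^{-2}e^{(q^2+1)|\log h|}$, and $q(q^2+1)\le w-1$ for $q\ge2$. Therefore $\|h-1\|_q\le4^{1/q}q^{-2}\le1/q$. ∎

For an interval of large length $n$, we use the following notation:
$$m=\lfloor n^{1/4}\rfloor,\qquad q=m^{\theta/36},\qquad s=\lceil n/(4m)\rceil,\qquad\omega=\theta/150.$$
The middle third contains $s$ disjoint *buffers* of $m$ consecutive positions. For a buffer $W$, let $L$ and $R$ be the parts of the interval to its left and right. Both $L\cup W$ and $W\cup R$ have length at most $3n/4$.

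**Lemma A.2.** *Let $\mu$ be backward $(D,\theta)$-forgetful on $n\ge n_0(D,\theta)$ coordinates. Suppose its conditional laws on intervals of length at most $3n/4$, given the other coordinates, are $K$-tensorising. Then $\mu$ is $(1+n^{-\omega})K$-tensorising.*

*Proof.* Fix a buffer and let $q'=q/(q-1)$. For $u=u(X_L)$ and $v=v(X_R)$, Lemma A.1 and Hölder's inequality give
$$\operatorname{Cov}(u,v)\le(q'-1)\,\|u-\mathbb Eu\|_{q'}\,\|v-\mathbb Ev\|_{q'}.$$
The inequality of Ricard & Xu (2016) states that, for $1<q'\le2$,
$$(\mathbb Eu)^2+(q'-1)\|u-\mathbb Eu\|_{q'}^2\le\|u\|_{q'}^2 .$$
Combining the two displays by Cauchy–Schwarz gives $\mathbb E[uv]\le\|u\|_{q'}\|v\|_{q'}$.

Take $f>0$ with $\mathbb Ef=1$, and set $u=\mathbb E[f\mid X_L]^{1/q'}$ and $v=\mathbb E[f\mid X_R]^{1/q'}$. Then $\mathbb E[uv]\le1$. The entropy inequality $\mathbb E[f\log(uv)]\le\operatorname{Ent}f+\log\mathbb E[uv]$ yields
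$$\operatorname{Ent}\mathbb E[f\mid X_L]+\operatorname{Ent}\mathbb E[f\mid X_R]\le q'\operatorname{Ent}f.$$
By the chain rule and the hypothesis,
$$(2-q')\operatorname{Ent}f\le\mathbb E\operatorname{Ent}_{L\cup W}f+\mathbb E\operatorname{Ent}_{W\cup R}f\le K\Big(\sum_i\mathbb E\operatorname{Ent}_if+\sum_{i\in W}\mathbb E\operatorname{Ent}_if\Big).$$
Average over the $s$ buffers. The resulting factor $(1+1/s)/(2-q')$ is at most $1+n^{-\omega}$ for large $n$. ∎

### A.3 Concentration and the Interaction across a Cut

Assume $\gamma>3/2$ and put $\theta=\min\{1,2\gamma-3\}$. Freeze the tokens after position $j$, and regard $f=\sum_{t>j+g}\phi_t$ as a function of $x_{\le j}$. By (1),

$$\delta_if\le\frac{B}{\gamma-1}(j-i+g+1)^{1-\gamma},\qquad\|\delta f\|_2^2\le C_\gamma B^2(g+1)^{3-2\gamma}.\tag{3}$$

If $\gamma>2$, then also $\operatorname{osc}f\le\|\delta f\|_1\le C_\gamma B(g+1)^{2-\gamma}$.

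**Lemma A.3.** *If all window measures of length less than $n$ are $\kappa$-concentrated, then those of length at most $n$ are backward $(C_\gamma\kappa^2B^2,\theta)$-forgetful. If $\gamma>2$, all window measures are backward $(C_\gamma B^2,\min\{1,2\gamma-4\})$-forgetful, with no further hypothesis.*

*Proof.* Condition a window measure on two suffixes that start at $j+1$ and agree in their first $g$ tokens. This gives two shorter window measures. The terms $\phi_t$ with $t\le j+g$ are the same for both. So one is the other tilted by a difference of two functions as in (3). Apply (R2), using concentration for the first claim and the oscillation bound for the second. ∎

**Lemma A.4.** *For $\gamma>3/2$, all base models in $\mathcal M(A,\gamma)$ are $\kappa_0$-concentrated for some $\kappa_0=\kappa_0(A,\gamma)$.*

*Proof.* Take two prefixes that agree in their last $g$ tokens. After $r-1$ further common tokens, their next-token log-probabilities differ by $O((g+r)^{1-\gamma})$. By (R2) and (R1), every model is $(D,\theta)$-forgetful with $D=D(A,\gamma)$.

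Let $\kappa(n)$ be the least $\kappa\ge1$ such that the marginal of any $n$ or fewer consecutive tokens, in any model of the class, is $\kappa$-concentrated. Clearly $\kappa(n)\le\sqrt n$. Let $f$ depend on $n$ consecutive tokens, with $n$ large and $\|\delta f\|_2=1$. Write $\kappa'=\kappa(\lfloor3n/4\rfloor)$.

Some buffer has $\sum_{i\in W}(\delta_if)^2\le1/s$. Freezing the arguments in $W$ gives a function $f_0(X_L,X_R)$ with $|f-f_0|\le\sqrt{m/s}\le2n^{-1/4}$.

Let $U$ be the whole prefix before $W$, and put $G(U)=\mathbb E[f_0\mid U]$. Let $\bar G(X_L)$ be the average of $f_0(X_L,\cdot)$ under the unconditional law of $X_R$. That law gives $f_0(X_L,\cdot)$ standard deviation at most $\kappa'$. So Lemma A.1 and Cauchy–Schwarz give $|G-\bar G|\le\kappa'/q$.

The class is closed under conditioning. Hence, given $U$, the variable $f_0-G$ is centred with $\operatorname{sg}^2\le\kappa'^2\sum_{i\in R}(\delta_if)^2$. Also $\operatorname{sg}(\bar G)^2\le\kappa'^2\sum_{i\in L}(\delta_if)^2$. Conditioning on $U$ inside the moment generating function gives $\operatorname{sg}(f_0-G+\bar G)\le\kappa'$. Therefore
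$$\operatorname{sg}(f)\le(1+1/q)\kappa'+2n^{-1/4}\le(1+n^{-\omega})\kappa'.$$
Thus $\kappa(n)$ satisfies (2) and is bounded. ∎

### A.4 Proof of Lemma 3.2

Let $K(n)$ be the least $K\ge1$ such that all window measures of length at most $n$ are $K$-tensorising. Comparison with $\nu$ gives $K(n)\le e^{Sn}$.

**Step 1: $\gamma>2$.** Lemmas A.3 and A.2 show that $K(n)$ satisfies (2) for large $n$. Hence it is bounded.

**Step 2: $\alpha=1$.** A window measure ending at $j$ is a base model tilted by $f=\sum_{t>j}\phi_t$. By (3) and Lemma A.4, its density $h$ with respect to that base model satisfies $\mathbb Eh^2\le e^{2\operatorname{sg}(f)^2}=O(1)$.

An event of base probability $P$ therefore has tilted probability $O(\sqrt P)$. So Gaussian tails persist, and all window measures are concentrated with a single constant. Lemmas A.3 and A.2, with (2), give $\sup_nK(n)\le K_0(A,\gamma)<\infty$.

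**Step 3: a finite-size criterion.** *Given $K_*$ and $B_*$, there is $n_1=n_1(K_*,B_*,\gamma)$ such that $B\le B_*$ and $K(n_1)\le K_*$ imply $K(n)\le2K_*$ for every $n$.*

Put $D=C_\gamma K_*B_*^2$. Choose $n_1\ge n_0(D,\theta)$ large enough for the factor $2$ after (2). Suppose inductively that $K(n-1)\le2K_*$. Then windows shorter than $n$ are $\sqrt{K_*}$-concentrated. By Lemma A.3, windows of length at most $n$ are backward $(D,\theta)$-forgetful. Lemma A.2 gives (2) at every length in $(n_1,n]$. Hence $K(n)\le2K(n_1)\le2K_*$.

**Step 4: small $\alpha A$.** Take $B_*=1$ and $K_*=2$. The criterion applies once $B\le1$ and $e^{Sn_1}\le2$. Both hold when $\alpha A$ is below a constant depending only on $\gamma$.

**Step 5: $\alpha$ near $1$.** Let $\alpha\le2$ and put $Z_t=\sum_ap(a\mid x_{<t})^\alpha\in[|\mathcal V|^{1-\alpha},1]$. The low-temperature model $\pi^0$ belongs to $\mathcal M(4A,\gamma)$, and $\pi\propto\pi^0\prod_tZ_t$. Moreover,
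$$\delta_i\sum_t\log Z_t\le\eta(\alpha):=\sum_{r\ge1}\min\{2Ar^{-\gamma},\,(\alpha-1)\log|\mathcal V|\}.$$
By dominated convergence, $\eta(\alpha)\to0$ as $\alpha\downarrow1$. Step 2, applied to $\pi^0$, gives $K(n)\le K_0(4A,\gamma)\,e^{n\eta(\alpha)}$.

Fix $K_*=2K_0(4A,\gamma)$, and let $B_*$ be the value of $B$ at $\alpha=2$. Then $n_1$ does not depend on $\alpha$, and the criterion applies once $n_1\eta(\alpha)\le\log2$. ∎

### A.5 Proof of Lemma 3.3

By Poisson thinning, the acceptance probability is
$$\exp\Big(-\sum_t(\phi_t(x)-\phi_t(x'))_+\Big)\ge e^{-S}.$$
Multiplying it by $e^{\Phi(x)}$ gives $\exp\sum_t\min\{\phi_t(x),\phi_t(x')\}$, which is symmetric. So the update $P_i$ at position $i$ is reversible for $\pi$.

Let $E_i$ resample coordinate $i$ from $\pi(\cdot\mid x_{-i})$. Since $\pi(\cdot\mid x_{-i})\le e^S\nu_i$, we can write
$$P_i=e^{-2S}E_i+(1-e^{-2S})R_i,\tag{4}$$
where $R_i$ is a Markov kernel reversible for $\pi$.

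**Regular case.** For a law with density $f$ relative to $\pi$, applying $E_i$ lowers the KL divergence by $\mathbb E\operatorname{Ent}_if$. Applying $R_i$ cannot raise it. By convexity and tensorisation, each update contracts the divergence by a factor $1-e^{-2S}/(KT)$. Initially $\mathrm{KL}(\nu\|\pi)\le ST$. Pinsker's inequality completes this case.

**General case.** We use the cutwidth argument of Berger et al. (2005). Put $\Lambda=2\max_j\sum_{i\le j<t\le T}c_{t-i+1}$. This is $O(T^{2-\gamma})$ for $\gamma<2$ and $O(\log T)$ for $\gamma=2$.

The map $(x,y)\mapsto(z,w)=(y_{\le j}x_{>j},\,x_{\le j}y_{>j})$ is a bijection, and $\pi(x)\pi(y)\le e^\Lambda\pi(z)\pi(w)$. Change $x$ into $y$ from left to right. The next step from $z$ replaces coordinate $j+1$ by $w_{j+1}$, whose marginal under $\pi$ is at most $e^S\nu_{j+1}$. Cauchy–Schwarz along the path gives
$$\operatorname{Var}_\pi f\le\tfrac T2e^{\Lambda+S}\sum_i\mathbb E_{z\sim\pi,\,a\sim\nu_i}\big(f(z^{i\leftarrow a})-f(z)\big)^2 .$$
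The Dirichlet form of the chain is at least $e^{-S}/(2T)$ times the last sum. So the spectral gap is at least $T^{-2}e^{-\Lambda-2S}$. By (4), all eigenvalues are at least $-1+e^{-2S}$. Since $\chi^2(\nu\|\pi)\le e^{ST}$, it suffices to run $O(T^3e^\Lambda)$ updates. ∎

## B Lookahead and the Batched Extension

### B.1 Upper Bound in Theorem 3.4

Condition on the current prefix, so that the next token has index $1$, and fix a token $a$ in its support. For a possibly empty continuation $y$, let $\mu_\ell^y(z)\propto p(zy)^\alpha$ on strings $z$ of length $\ell$. This is a window measure of the model stopped after $y$. By regularity and Lemma A.3, these measures are uniformly concentrated and backward forgetful. Define
$$U=\mathbf 1\{z_1=a\}/\nu_1(a),\qquad u_\ell(y)=\mathbb E_{\mu_\ell^y}U\in[e^{-S},e^S].$$
Let $\Delta_j$ be the supremum of $|u_{4^j}(y)-u_{4^j}(y')|$ over models, tokens, and continuations of any lengths. We prove that $\Delta_j=O(4^{j(1-\gamma)})$. Fix $\ell=4^J$.

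**Step 1: the direct effect of distant text.** Let $w$ have length $\ell$ and put $\mu=\mu_\ell^w$. By (3), $\mu_\ell^{wy}\propto\mu e^f$ with $\delta_if\le\eta:=C\ell^{1-\gamma}$. Thus
$$u_\ell(wy)-u_\ell(w)=\operatorname{Cov}_\mu(U,e^f)\,/\,\mathbb E_\mu e^f .$$
Let $\mathcal F_j$ be generated by the coordinates of $z$ after position $4^j$, so that $\mathcal F_J$ is trivial. Then
$$\operatorname{Cov}(U,e^f)=\mathbb E\operatorname{Cov}(U,e^f\mid\mathcal F_0)+\sum_{j=1}^J\mathbb E\operatorname{Cov}\big(\mathbb E[U\mid\mathcal F_{j-1}],\,e^f\mid\mathcal F_j\big).$$
The first conditional covariance is at most $e^S(e^\eta-1)\,\mathbb E[e^f\mid\mathcal F_0]$ in absolute value.

For the others, $\mathbb E[U\mid\mathcal F_{j-1}]$ has oscillation at most $\Delta_{j-1}$. Given $\mathcal F_j$, concentration yields $\operatorname{sg}(f)\le C2^j\eta$, which is bounded because $\gamma>3/2$. So the conditional standard deviation of $e^f$ is at most $C2^j\eta\,\mathbb E[e^f\mid\mathcal F_j]$. Altogether,

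$$|u_\ell(wy)-u_\ell(w)|\le E_J:=C\ell^{1-\gamma}\Big(1+\sum_{j<J}2^j\Delta_j\Big).\tag{5}$$

**Step 2: the indirect effect.** Write a sample of $\mu_{4\ell}^y$ as four blocks $(z,w,w',w'')$ of length $\ell$. By (5), $u_{4\ell}(y)$ is within $E_J$ of the expectation of $u_\ell(w)$.

The law of $w$ is a mixture, over $w''$, of its laws under $\mu_{3\ell}^{w''y}$. By (3), (R2) and (R3), dropping $y$ changes each of these by $O(\ell^{3/2-\gamma})$ in TV. By Lemma A.1, applied backward to $\mu_{4\ell}^{\varnothing}$, then changing $w''$ moves the law of $w$ by $O(\ell^{-\theta/36})$. So the laws of $w$ for any two choices of $y$ are within $\epsilon_J=O(4^{-J\theta/36})$ in TV. Hence
$$\Delta_{J+1}\le\epsilon_J\Delta_J+2E_J .$$

**Step 3: conclusion.** The numbers $d_j=4^{j(\gamma-1)}\Delta_j$ satisfy
$$d_{J+1}\le C+C\sum_{j\le J}\big(\epsilon_j+4^{-j(\gamma-3/2)}\big)d_j .$$
The coefficients are summable, so the discrete Grönwall inequality shows that $d_j$ is bounded.

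If the horizon reaches $T$, the next-token law is exact. Otherwise, choose $\ell=4^J\le H+1<4^{J+1}$. The exact and truncated probabilities of $a$ are both $\nu_1(a)$ times an average of values of $u_\ell$. Their ratio is therefore $1+O(H^{1-\gamma})$. Since $\mathrm{KL}\le\chi^2$, each token contributes $O(H^{2-2\gamma})$ to the KL divergence. The chain rule and Pinsker's inequality give $\mathrm{TV}=O(\sqrt TH^{1-\gamma})$. ∎

### B.2 Lower Bound in Theorem 3.4

Use the construction of Lemma 4.1 with $n=\lfloor T/2\rfloor$ and $g_t=\frac b2\sum_{i\le t}(t-i+1)^{-\gamma}\sigma_i$. Pad with a deterministic token if $T$ is odd.

The $g_t$ are linear, so under both $\pi$ and $\pi^H$ the spins are independent, with laws proportional to $e^{h_i\sigma_i}$. Under $\pi$, the field is $h_i=\frac b2\sum_{r\le n-i+1}r^{-\gamma}$. Under $\pi^H$, only terms with $r\le(H+1)/2$ remain.

For $i\le n/2$, the missing terms include all $H<r\le2H$. The fields are bounded, so these marginals differ by $\Omega(H^{1-\gamma})$ in TV. Kontorovich (2025) shows that, for a universal $c>0$,
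$$\mathrm{TV}\Big(\bigotimes_iP_i,\bigotimes_iQ_i\Big)\ge c\min\Big\{1,\Big(\sum_i\mathrm{TV}(P_i,Q_i)^2\Big)^{1/2}\Big\}.$$
The claim follows. ∎

### B.3 Proof of Corollary 3.5

Condition the model on the committed prefix and stop it after $2H$ further tokens, or at $T$. Run Algorithm 1 to accuracy $\varepsilon/(2T)$, commit the first $H$ tokens, and repeat.

With exact block samples, this is a lookahead sampler in which every token either sees the end or has horizon at least $H$. Theorem 3.4 makes its error at most $\varepsilon/2$ for the stated $H$, capped at $T$. Inexact block samples add at most $\varepsilon/2$. Each of the $\lceil T/H\rceil$ blocks costs $O(H\log(T/\varepsilon))$ expected queries. ∎

## C Lower Bounds

### C.1 Proof of Lemma 4.1

A binary token with logit $u$ has $\sum_ap(a)^\alpha=e^{\psi(u)}$, where
$$\psi(u)=\log(1+e^{\alpha u})-\alpha\log(1+e^u),\qquad\psi'(u)=\alpha\Big(\frac1{1+e^{-\alpha u}}-\frac1{1+e^{-u}}\Big).$$
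Let $\beta=\min_{[1,3]}\psi'$. It is positive for $\alpha>1$, and at least an absolute constant times $\alpha$ for $\alpha\ge2$. Put $b=\beta\min\{A2^{-\gamma},(\gamma-1)/\gamma\}$.

Place a fair spin $\sigma_t$ at position $2t-1$. At position $2t$, place a filler with logit
$$u_t=\psi^{-1}\big(\psi(2)+g_t(\sigma)-g_t(\sigma^\circ)\big),\qquad\sigma^\circ=(+,-,+,-,\dots).$$
Since $\operatorname{osc}g_t\le b\gamma/(\gamma-1)\le\beta$, this defines $u_t\in[1,3]$. Any other vocabulary items have probability zero and are read as $+1$ in a prefix.

Log-probabilities are $1$-Lipschitz in the logit. So spin $i$ changes those of filler $t$ by at most $(b/\beta)(t-i+1)^{-\gamma}\le A(2t-2i+1)^{-\gamma}$, and the model lies in $\mathcal M(A,\gamma)$. Summing $p^\alpha$ over the fillers leaves a constant times $\prod_te^{\psi(u_t)}\propto e^{\sum_tg_t}$. ∎

### C.2 Proof of Lemma 4.2

**Doubling.** Suppose an even energy on $2^{k-1}$ spins has $\mathbb E|M|=a_{k-1}$. Take two copies, with magnetisations $M_1$ and $M_2$. Add the permitted term $h_k|M_1+M_2|$, where $h_k=\frac{b'}22^{k(1-\gamma)}$.

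Let $\Psi(h)=\log\mathbb Ee^{h|M_1+M_2|}$ for independent copies. Symmetry and Jensen's inequality give
$$e^{\Psi(h)}\ge\tfrac12\mathbb Ee^{h(|M_1|+|M_2|)}\ge\tfrac12e^{2ha_{k-1}}.$$
Since $\Psi$ is convex and $\Psi(0)=0$,
$$a_k=\Psi'(h_k)\ge\frac{\Psi(h_k)}{h_k}\ge2a_{k-1}-\frac{\log2}{h_k}.$$
Dividing by $2^k$ and summing from a starting level $k_0$ gives
$$2^{-k}a_k\ge2^{-k_0}a_{k_0}-(C^*_\gamma/b')\,2^{-k_0(2-\gamma)}.$$
It therefore suffices to find one even energy with

$$a_{k_0}>(C^*_\gamma/b')\,2^{k_0(\gamma-1)}.\tag{6}$$

If $b'>C^*_\gamma$, take a single spin. If $\gamma<3/2$, take zero energy and large $k_0$, since then $a_{k_0}\sim\sqrt{2/\pi}\,2^{k_0/2}$.

**The case $\gamma=3/2$.** Suppose an even energy on $2^j$ spins has $\mathbb EM^2/2^j=v\ge1$. Take $2^{k-j}$ independent copies. As $k\to\infty$, the variable $X=M/2^{k/2}$ converges in law to $\sqrt v\,G$, with $G$ standard normal. By Hoeffding's inequality, each exponential moment of $X$ stays bounded.

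Add the permitted term $h_k|M|=\frac{b'}2|X|$. The new second moment of $X$ converges to $v\,\xi(b'\sqrt v/2)$, where
$$\xi(h)=\mathbb E[G^2e^{h|G|}]\,/\,\mathbb Ee^{h|G|}.$$
The function $\xi$ is strictly increasing, because its derivative is the covariance of $G^2$ and $|G|$ under the tilted law. Also $\xi(0)=1$. So $v$ can be multiplied by a fixed factor greater than one.

Starting from a single spin and repeating makes $v$ arbitrarily large. Taking independent copies once more gives $a_k/2^{k/2}\to\sqrt{2v/\pi}$, so (6) holds. ∎

### C.3 Lower Bounds in Theorem 3.1

For $Q(T)=\Omega(T)$, consider models that output a fixed, uniformly chosen binary word regardless of the prefix. A query reveals one bit, and the sampler must output the whole word with probability at least $3/4$.

Now let $1<\gamma<2$, take $b$ from Lemma 4.1, and put $b'=b/8$. Lemma 4.2 applies for every $\alpha>1$ if $\gamma\le3/2$. Otherwise it applies for all $\alpha>\alpha_2$, with $\alpha_2=O_\gamma(1/\min\{A,1\})$. Lemma 3.2 allows $\alpha_1=\Omega_\gamma(1/A)$, which gives the claimed scaling of both thresholds.

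**Realising hierarchical energies.** Given a $b'$-hierarchical energy on $n$ spins, append $n$ free spins. For each dyadic $I$, add $F_I/|I|$ to $g_t$ at each of the $|I|$ positions following $I$.

Each $t$ receives at most one term of each size $2^j$. That term involves spin $i$ only if $r:=t-i+1\le2^{j+1}$. Hence
$$\delta_ig_t\le b'\sum_{j:\,2^{j+1}\ge r}2^{-j\gamma}\le8b'r^{-\gamma}.$$
By Lemma 4.1, the Gibbs law is a marginal of $\pi$ for a model of length $4n$. Let $n$ be the largest power of two with $4n\le T$, and pad with deterministic tokens.

**Hiding a secret.** Put $\lambda=2\log(8/m_*)$. Let $\ell$ be the least power of two that is at least $4\lambda n^{\gamma-1}/(m_*b')$. Divide the $n$ spins into $N=n/\ell=\Theta(T^{2-\gamma})$ blocks, each carrying the energy of Lemma 4.2.

Let $s_j$ be $2M_j/(m_*\ell)$ clipped to $[-1,1]$, where $M_j$ is the magnetisation of block $j$. Since $\mathbb E|M_j|\ge m_*\ell$ and the energy is even, each of the events $s_j=1$ and $s_j=-1$ has probability at least $m_*/4$.

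For $z\in\{\pm1\}^N$, add the top-level term
$$F_z=\lambda\big(\langle z,s\rangle-N/2\big)_+ .$$
It is permitted, because $\delta_iF_z\le4\lambda/(m_*\ell)\le b'n^{1-\gamma}$. Call the resulting model $p_z$, and let $p_0$ omit this term. Put $\mathcal E_z=\{\langle z,s\rangle>N/2\}$.

Relative to independent blocks, $\mathcal E_z$ has tilted mass at least $(m_*/4)^Ne^{\lambda N/2}=2^N$. Its complement has mass at most $1$. So the power distribution of $p_z$ gives $\mathcal E_z$ probability at least $1-2^{-N}$.

**Finding the secret is hard.** The term $F_z$ enters only after all $n$ spins. It vanishes outside $\mathcal E_z$, and in particular at $\sigma^\circ$. Thus $p_z$ and $p_0$ answer a query identically unless its first $n$ spins lie in $\mathcal E_z$.

Take a valid sampler with expected cost at most $Q$. By Markov's inequality, on $p_z$ it stops within $4Q$ queries and outputs a string in $\mathcal E_z$ with probability at least $1/2-2^{-N}\ge1/3$.

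Run it with the same randomness on $p_0$, for at most $4Q$ queries. The two runs agree until a query lies in $\mathcal E_z$. On the event above, therefore, one of the at most $4Q+1$ strings queried or output on $p_0$ lies in $\mathcal E_z$.

These strings do not depend on $z$. For uniform $z$, Hoeffding's inequality puts each of them in $\mathcal E_z$ with probability at most $e^{-N/8}$. Hence $(4Q+1)e^{-N/8}\ge1/3$, and $Q(T)=e^{\Omega(T^{2-\gamma})}$. ∎

### C.4 Proof of Corollary 4.3

Take a cubic graph on $N$ vertices and any constant $\lambda$. Use one block for each vertex, and replace $F_z$ by $\lambda\Gamma(s)$, where $\Gamma(s)=-\sum_{\{j,k\}\text{ an edge}}s_js_k$. This term is permitted if $\ell\ge12\lambda n^{\gamma-1}/(m_*b')$, so a length $T=O(N^{1/(2-\gamma)})$ suffices.

The starting energy in (6) is a fixed finite object, and the constants can be chosen computable. So the next-token probabilities can be evaluated to any precision in polynomial time.

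The mass comparison of Appendix C.3 shows that, with probability at least $1-2^{-N}$ under $\pi$,
$$\Gamma(s)\ge\max\Gamma-N\log(8/m_*)/\lambda.$$
Since $\Gamma$ is multilinear, $s$ can be rounded to signs without decreasing it. For large $\lambda$, a polynomial-time sampler would therefore approximate Max-Cut on cubic graphs within any fixed ratio below one. This is NP-hard for some such ratio (Alimonti & Kann, 2000). ∎
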